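# Which policies need to be covered in online reinforcement learning? A near-optimal partial/rest trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under realizability and Bellman completeness, coverage-based regret bounds for online reinforcement learning (RL) multiply $\sqrt T$ by a coefficient to which every policy contributes. Liu, Viano and Cevher (2023) split the policies into a partial class and the rest, but both parts still enter their $\sqrt T$ term. We show that only near-optimal policies need to enter it, and only through the mass they add to the optimal occupancy measure.

Suppose the partial class has coverability $P_{\rm cov}$ and contains all policies with gap below $\zeta$, and the rest has coverability $C_\infty$. An algorithm that knows none of these quantities has regret
$$\widetilde{\mathcal O}\Big(H\sqrt{(P_{\rm cov}-1)\,T\log N}+H^2C_\infty\log N/\zeta\Big),$$
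where $H$ is the horizon and $N$ is the size of the function class. The rest may instead be covered only in $L^p$. The general bound gives every rate between $\sqrt T$ and $\mathrm{polylog}\,T$, and a lower bound matches it up to logarithmic factors. On an instance where our regret is polylogarithmic, GOLF suffers $\Omega(\sqrt T)$.

## 1 Introduction

Online RL in a large state space needs a function class and a condition that makes exploration feasible. Xie et al. (2023) showed that *coverability* is such a condition. If one distribution dominates all occupancy measures up to a factor $C_{\rm cov}$, the GOLF algorithm (Jin et al., 2021) satisfies
$${\rm Regret}(T)\lesssim H\sqrt{C_{\rm cov}\,\beta T\log T},\tag{1}$$
where $\beta$ is logarithmic in the size of the function class.

Liu, Viano and Cevher (2023, Theorem 1) proposed to treat the policies unequally. They use a coefficient $P_{\rm cov}$ for a partial class and $P_{\rm out}$ for the rest, and state for GOLF that
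$${\rm Regret}(T)\lesssim H\Big(\sqrt{c_1P_{\rm cov}}+P_{\rm out}/\sqrt{P_{\rm cov}}\Big)\sqrt{\beta T\log T}.\tag{2}$$
This bound is never below $\sqrt T$, and even very poor policies affect its leading term. We determine the achievable trade-off up to logarithmic factors, under the same two assumptions on the function class.

In Section 3, we show that GOLF can suffer $\sqrt T$ regret because of errors on states that all policies visit equally often. We change its selection rule so that these errors cancel.

In Section 4, we prove the main result, Theorem 1. The leading coefficient becomes $P_{\rm cov}-1$, computed over near-optimal policies only, and the rest contributes a term polylogarithmic in $T$. The bound is never worse than (1), and Theorem 2 matches it.

In Section 5, we derive rates faster than $\sqrt T$ from a margin condition along the optimal trajectory.

**Technical contributions:** The upper bound has two ingredients.

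1. We select the hypothesis under which the learner's recent regret is largest. This quantity is a sum of nonnegative terms, so it can be estimated to constant *relative* accuracy, and the estimation error is absorbed into the regret.
2. The remaining Bellman errors are integrated against differences of occupancy measures. We control them with envelopes whose mass can be far below one.

**Goal of this paper:** Our results are statistical. Like GOLF, our algorithm optimizes over a global confidence set, and we do not claim that it is computationally efficient.

## 2 Preliminaries and related work

**Notations:** Write $z=(s,a)$, $\langle\rho,g\rangle=\sum_z\rho(z)g(z)$ and $x_+=\max\{x,0\}$. We take $T\ge2$ and put $L=\log_2(2T)$. The symbol $\lesssim$ hides universal constants.

### 2.1 Basic concepts

**MDPs:** We consider an episodic Markov decision process with countable state space, finite action set $\mathcal A$, horizon $H$ and initial state $s_1$. Rewards may be random. They are nonnegative and sum to at most one.

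A policy $\pi$ has occupancy measures $\rho^\pi_h$ and gap $\Delta(\pi)=V_1^\star(s_1)-V_1^\pi(s_1)$. The learner plays $\pi^{(t)}$ in episode $t$. We write $\Delta_t=\Delta(\pi^{(t)})$, $\rho_h^{(t)}=\rho_h^{\pi^{(t)}}$ and ${\rm Regret}(T)=\sum_{t\le T}\Delta_t$.

**Function approximation:** The learner is given $\mathcal F\subseteq\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of $[0,1]$-valued functions and $\mathcal F_{H+1}=\{0\}$. The usual product class is a special case. Let $N$ be such that every $\mathcal F_h$ contains a $1/T$-net in the supremum norm of size at most $N$.

For a function $g$ and for $f\in\mathcal F$, define
$$V_g(s)=\max_ag(s,a),\qquad G_g(s,a)=V_g(s)-g(s,a),$$
$$(\mathcal T_hg)(z)=\mathbb E[r_h+V_g(s_{h+1})\mid z_h=z],\qquad \delta_h^f=f_h-\mathcal T_hf_{h+1}.$$
Let $\pi^f$ be the greedy policy, with ties broken by a fixed order on $\mathcal A$. Put $\Pi=\{\pi^f:f\in\mathcal F\}$, $\pi^\star=\pi^{Q^\star}$ and $\rho_h^\star=\rho_h^{\pi^\star}$.

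### 2.2 Related works

**Coverage in online RL:** Work since (1) has studied density-ratio classes and clipped ratios (Amortila et al., 2024a), $L_1$-coverability (Amortila et al., 2024b), and partitions of the state-action space in hybrid RL (Tan and Xu, 2024). Liu, Wei and Zimmert (2025) obtain $\sqrt T$ regret under coverability by a decision-estimation method. Blanchard et al. (2026) study tail conditions on density ratios in online learning. To our knowledge, no earlier bound for general Bellman-complete classes goes below $\sqrt T$ using only coverage and policy gaps.

**Instance-dependent bounds:** The closest work in spirit is Foster et al. (2020). Their disagreement coefficients for contextual bandits are the one-step predecessors of our rest coefficient, and they also treat block MDPs. Logarithmic regret under an action gap is known for linear models (He et al., 2021) and under bounded eluder dimension (Velegkas et al., 2022).

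**Differences between policies:** Narang et al. (2024) estimate deviations from a reference policy in tabular PAC RL. Eldowa et al. (2024) obtain regret that vanishes as the policies become similar, when their outcome distributions are known. The analogue of $C_{\rm cov}-1$ appears in their work.

Our selection rule is an optimistic counterpart of the relative pessimism of Cheng et al. (2022). Optimism relative to a baseline is also used in preference learning (Cen et al., 2024; Xie et al., 2024).

### 2.3 Coverage conditions

The coverability of $\mathcal M\subseteq\Pi$, in the form given by Xie et al. (2023), is
$$P_{\rm cov}(\mathcal M)=\max_h\sum_z\sup_{\pi\in\mathcal M}\rho_h^\pi(z),\qquad C_{\rm cov}=P_{\rm cov}(\Pi).$$
In (2), $\mathcal M$ is a total variation ball around a reference policy. Let $\hat\mu_h$ be the distribution proportional to $\sup_{\pi\in\mathcal M}\rho_h^\pi$. The proof of (2) uses the quantity
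$$P_{\rm out}^2=\max_{h,\ \pi\notin\mathcal M}\Big\|\frac{\rho_h^\pi}{\hat\mu_h}\mathbb 1\{\rho_h^\pi>c_1P_{\rm cov}\hat\mu_h\}\Big\|_{\ell^2},$$
where $c_1\ge1$ is a constant. The stated definition of $P_{\rm out}$ is no larger than this.

**Remark:** The division by $\sqrt{P_{\rm cov}}$ in (2) cannot hold in general with a universal constant. Appendix B.1 gives a counterexample, so we use (1) as the established benchmark.

### 2.4 Basic assumptions

**Assumption 1 (Realizability).** $Q^\star\in\mathcal F$.

**Assumption 2 (Bellman completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$.

## 3 Warm-up: from optimism to relative optimism

### 3.1 GOLF pays for states shared by all policies

GOLF plays the hypothesis in its confidence set with the largest predicted value. A small overestimate on a frequently visited state can therefore outweigh a large error on the state where the decision matters.

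**Proposition 1.** Let $\beta\ge1$ and $T\ge400\beta^3$, and put $p=\frac12\sqrt{\beta/T}$. There is an instance with $H=2$ and a product class satisfying Assumptions 1 and 2, with $N\le T+1$, such that:

- $\Pi$ consists of $\pi^\star$ and one policy with gap $p/2$, and $C_{\rm cov}=1+p$.
- GOLF with radius $\beta$, under any tie-breaking among hypotheses, has regret at least $\sqrt{\beta T}/8$ with probability at least $1/2$.

The proof is in Appendix B.2. On this instance, Theorem 1 will give regret $\mathcal O(\beta L^2)$.

### 3.2 Relative optimism

For every $f$ and $\pi$, telescoping gives
$$V_{f_1}(s_1)-V_1^\pi(s_1)=\sum_h\langle\rho_h^\pi,G_{f_h}+\delta_h^f\rangle .$$
Subtracting the same identity for $\pi^f$ yields a standard decomposition (cf. Xie and Jiang, 2020):
$$\Delta(\pi^f)=\Delta(\pi)-\sum_h\langle\rho_h^\pi,G_{f_h}\rangle+\sum_h\langle\rho_h^{\pi^f}-\rho_h^\pi,\delta_h^f\rangle.\tag{3}$$
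The middle sum is the regret that $f$ attributes to $\pi$. For $f=Q^\star$ it equals $\Delta(\pi)$. We make this sum large, taking for $\pi$ the learner's own recent policies.

Divide time into blocks $I_k=[2^k,2^{k+1})\cap\{1,\dots,T\}$ for $k\ge0$. For $t\in I_k$ with $k\ge1$, Algorithm 1 (Appendix A) chooses $f^{(t)}$ in the GOLF confidence set to maximize
$$\widehat G_k(f)=\sum_{i\in I_{k-1}}\sum_{h=1}^HG_{f_h}(z_h^i).\tag{4}$$
Write
$$n_k=|I_{k-1}|,\qquad R_k=\sum_{t\in I_k}\Delta_t,\qquad \bar\rho_h^k=\frac1{n_k}\sum_{i\in I_{k-1}}\rho_h^{(i)},\qquad \delta_h^{(t)}=\delta_h^{f^{(t)}}.$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold, and let $\beta=c\log(2NHT/\delta)$ for a large universal $c$. With probability at least $1-\delta$, for all $k\ge1$ and $t\in I_k$,
$$\sum_{i\le t}\langle\rho_h^{(i)},(\delta_h^{(t)})^2\rangle\le5\beta\quad\text{for all }h,\tag{5}$$
$$\Delta_t\le\sum_h\langle\rho_h^{(t)}-\bar\rho_h^k,\delta_h^{(t)}\rangle+\frac{R_{k-1}/8+3H\beta}{n_k}.\tag{6}$$

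The proof is in Appendix B.3. The last term of (6) contains no error of order $n_k^{-1/2}$, which is what allows fast rates.

## 4 Partial/rest coverage trade-off

### 4.1 Definition of the partial/rest coefficients

Let $\Pi(u)=\{\pi\in\Pi:\Delta(\pi)\le u\}$. We measure how much mass must be *added* to $\rho_h^\star$ to cover $\Pi(u)$.

**Definition 1 (Excess coverability).** For $u\in[0,1]$ and a tolerance $\epsilon\ge0$, let
$$P^\epsilon_{\rm ex}(u)=\max_h\ \inf\Big\{\|e\|_1:\ e\ge0,\ \ \|(\rho_h^\pi-\rho_h^\star-e)_+\|_1\le\frac{\Delta(\pi)+\epsilon}{4H}\ \ \forall\pi\in\Pi(u)\Big\}.$$
We write $P_{\rm ex}=P^0_{\rm ex}$.

This function is nondecreasing in $u$. The choice $e=\sup_{\pi\in\Pi(u)}\rho^\pi_h-\rho_h^\star$ shows that
$$P^\epsilon_{\rm ex}(u)\le P_{\rm cov}(\Pi(u))-1\le C_{\rm cov}-1.\tag{7}$$

**Definition 2.** Nonnegative numbers $(P_{\rm in},P_{\rm rest})$ form a *partial/rest pair* at tolerance $\epsilon$ if
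$$P_{\rm ex}^\epsilon(u)\le P_{\rm in}+P_{\rm rest}\,u\qquad\text{for all }u\in[0,1].$$

**Remark:** Any threshold $\zeta\in(0,1)$ gives the pair $P_{\rm in}=P^\epsilon_{\rm ex}(\zeta)$ and $P_{\rm rest}=\sup_{u>\zeta}P^\epsilon_{\rm ex}(u)/u$, when these are finite. Raising $\zeta$ increases the first and decreases the second.

### 4.2 Regret bound

**Theorem 1.** Under Assumptions 1 and 2, run Algorithm 1 with $\beta=c\log(2NHT/\delta)$. With probability at least $1-\delta$, simultaneously for all $\epsilon\ge0$ and all partial/rest pairs at tolerance $\epsilon$,
$$\boxed{\ {\rm Regret}(T)\lesssim H\sqrt{P_{\rm in}\,\beta TL}+H^2P_{\rm rest}\,\beta L^2+T\epsilon.\ }$$

We state two consequences. All three proofs are in Appendix C.

**Corollary 1 (A partial class and its rest).** Let $\mathcal M\subseteq\Pi$ contain all policies in $\Pi$ with gap below $\zeta\in(0,1]$. For $p\in(1,\infty]$, let
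$$C_p=\max_h\inf_\mu\sup_{\pi\in\Pi\setminus\mathcal M}\|\rho_h^\pi/\mu\|_{L^p(\mu)}.$$
Here $\mu$ ranges over distributions that dominate these occupancy measures, and $C_p=0$ if $\mathcal M=\Pi$. On the event of Theorem 1,
$${\rm Regret}(T)\lesssim H\sqrt{(P_{\rm cov}(\mathcal M)-1)\beta TL}+\frac{H^2C_p\beta L^2}{\zeta}\Big(\frac{4HC_p}{\zeta}\Big)^{\frac1{p-1}}.$$
The last factor is $1$ for $p=\infty$.

**Corollary 2 (Intermediate rates).** Suppose $P_{\rm ex}\le\psi$ for a nondecreasing function $\psi$. On the event of Theorem 1,
$${\rm Regret}(T)\lesssim L^2\sup_{0<u\le1}\min\Big\{Tu,\ \frac{H^2\beta\,\psi(u)}u\Big\}.\tag{8}$$
For $\psi(u)=Bu^\kappa$ with $\kappa\in[0,1]$, this is at most $L^2(H^2B\beta)^{\frac1{2-\kappa}}\,T^{\frac{1-\kappa}{2-\kappa}}$.

**Remark:**

*i)* Taking $\mathcal M=\Pi$ gives (1) with $C_{\rm cov}-1$ in place of $C_{\rm cov}$ and no additional logarithm.

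*ii)* In the notation of Section 2.3, $C_\infty\le\max\{c_1P_{\rm cov},P_{\rm out}^2\}$. Once the partial class contains the near-optimal policies, $P_{\rm out}$ therefore leaves the $\sqrt T$ term entirely. The corollary also applies when $P_{\rm out}=C_{\rm cov}=\infty$, provided some $C_p$ is finite.

*iii)* Suppose $\mathcal F$ is finite and all optimal policies in $\Pi$ have the same occupancy measures. Then the regret is $\mathcal O(H^2C_{\rm cov}\beta L^2/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap in $\Pi$.

*iv)* The instance of Proposition 1 has $P_{\rm ex}(u)\le2u$, so $(0,2)$ is a partial/rest pair. No analysis of GOLF can therefore yield Theorem 1.

**Proof sketch of Theorem 1:** We split $|\rho_h^{(t)}-\bar\rho_h^k|$ in (6) into four parts:

- mass left uncovered in Definition 1;
- mass under the envelope $e$ at the scale of $\Delta_t$;
- mass of $\rho_h^\star$ that the previous block missed;
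- mass that the previous block visited and the current policy does not.

The first part costs at most $({\rm Regret}+T\epsilon)/4$. The sizes of the other three are controlled by the gaps of the policies played. This gives a quadratic inequality for the regret.

### 4.3 Matching lower bound

**Theorem 2.** There is a universal $c'>0$ with the following property. Let $H\ge2$, $D>0$, $K=2+\lfloor(H-1)D\rfloor$, $N\ge K$ and $0<u\le c'\min\{1,HD\}/\log K$. There are a class $\mathcal F$ with $|\mathcal F_h|\le N$ and a family of MDPs with a common transition kernel, such that each MDP satisfies Assumptions 1 and 2 and
$$P_{\rm cov}(\Pi(v))-1\le D\,\mathbb 1\{v\ge u\}\qquad\text{for all }v.$$
For every $T$ and every algorithm, some MDP in the family has
$$\mathbb E\,{\rm Regret}(T)\ge c'\min\Big\{Tu,\ \frac{H^2D\log N}{u\log^2K}\Big\}.$$

The proof is in Appendix C.3.

**Remark:**

*i)* With $D=\psi(u)$, these instances satisfy $P_{\rm ex}\le\psi$. Every term of the supremum in (8) that meets the side conditions is thus a lower bound, up to logarithms. For $\psi(u)=Bu^\kappa$ with $0<\kappa<1$ and $N\ge2$, the conditions hold at the maximizing $u$ for all large $T$.

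*ii)* The restriction on $u$ is necessary up to a factor of order $\log K$. By (10) below, a policy with gap $u$ can exist only if $u\le\min\{1,\frac43HP_{\rm ex}(u)\}$.

*iii)* The class is a product when $H=2$. For larger $H$, passing to the product class preserves both the lower bound and $C_{\rm cov}\le1+D$. So the first term of Theorem 1 is tight up to logarithms for product classes. We prove tightness of the factor $H^2$ in the second term only for non-product classes.

## 5 Margin conditions give fast rates

We now give conditions under which $P_{\rm ex}(u)$ decays polynomially. Let $\nu_h$ be the law of $s_h$ under $\pi^\star$, and define
$${\rm Dis}_h(\pi)=\{s:\pi_h(s)\ne\pi^\star_h(s)\},\qquad {\rm gap}_h(s)=\min_{a\ne\pi_h^\star(s)}G_{Q_h^\star}(s,a).$$

**Assumption 3.** There are constants $C_{\rm st},\theta,\gamma>0$ and $\alpha\in(0,\infty]$ such that:

(a) *Coverability from each state.* For all $h\le h'$ and $s$,
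$$\sum_z\sup_{\pi\in\Pi}{\Pr}^\pi(z_{h'}=z\mid s_h=s)\le C_{\rm st}.$$

(b) *Disagreement.* For all $h$ and $r>0$, the union of the sets ${\rm Dis}_h(\pi)$, $\pi\in\Pi$, of $\nu_h$-measure at most $r$ has $\nu_h$-measure at most $\theta r$.

(c) *Margin.* For $0<v<\gamma$, $\ {\Pr}^{\pi^\star}(\min_h{\rm gap}_h(s_h)<v)\le(v/\gamma)^\alpha$.

**Remark:** Condition (a) holds with $C_{\rm st}=d|\mathcal A|$ for transitions of rank $d$, even if the features are unknown. Condition (b) is the disagreement coefficient of active learning (see Hanneke and Yang, 2015). Condition (c) is a Tsybakov-type margin, as used offline by Hu et al. (2021). Both (b) and (c) concern only the states that $\pi^\star$ visits.

**Theorem 3.** Under Assumptions 1–3, Algorithm 1 satisfies, with probability at least $1-\delta$,
$${\rm Regret}(T)\lesssim L^2\,(H^3\theta C_{\rm st}\beta)^{\frac{1+\alpha}{2+\alpha}}\ \gamma^{-\frac\alpha{2+\alpha}}\ T^{\frac1{2+\alpha}}.$$
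For $\alpha=\infty$, the bound is $H^3\theta C_{\rm st}\beta L^2/\gamma$.

The proof is in Appendix D. The algorithm needs none of the constants in Assumption 3.

## 6 Conclusion

Under Bellman completeness, the price of covering a set of policies depends on its gap and on the mass it adds to the optimal occupancy measure. One algorithm adapts to this dependence at all scales, and the resulting trade-off is tight up to logarithms. The exact logarithmic factors remain open, as does the horizon dependence of the rest term for product classes.

## References

- Amortila, Foster, Jiang, Sekhari, Xie (2024a). Harnessing density ratios for online reinforcement learning. ICLR.
- Amortila, Foster, Krishnamurthy (2024b). Scalable online exploration via coverability. arXiv:2403.06571.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. J. Comput. Syst. Sci.
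- Blanchard, Shetty, Rakhlin (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
- Cen et al. (2024). Value-incentivized preference optimization: a unified approach to online and offline RLHF.
- Cheng, Xie, Jiang, Agarwal (2022). Adversarially trained actor critic for offline reinforcement learning. ICML.
- Eldowa, Cesa-Bianchi, Metelli, Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
- Foster, Rakhlin, Simchi-Levi, Xu (2020). Instance-dependent complexity of contextual bandits and reinforcement learning. arXiv:2010.03104.
- Hanneke, Yang (2015). Minimax analysis of active learning. JMLR.
- He, Zhou, Gu (2021). Logarithmic regret for reinforcement learning with linear function approximation. arXiv:2011.11566.
- Hu, Kallus, Uehara (2021). Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.
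- Jin, Liu, Miryoosefi (2021). Bellman Eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS.
- F. Liu, Viano, Cevher (2023). What can online reinforcement learning with function approximation benefit from general coverage conditions? arXiv:2304.12886.
- H. Liu, Wei, Zimmert (2025). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- Narang, Wagenmaker, Ratliff, Jamieson (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.
- Tan, Xu (2024). A natural extension to online algorithms for hybrid RL with limited coverage. arXiv:2403.09701.
- Velegkas, Yang, Karbasi (2022). The best of both worlds: reinforcement learning with logarithmic regret and policy switches. arXiv:2203.01491.
- Xie, Jiang (2020). Q* approximation schemes for batch reinforcement learning. UAI.
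- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. arXiv:2210.04157.
- Xie, Foster, Krishnamurthy, Rosset, Awadallah, Rakhlin (2024). Exploratory preference optimization.

# Appendix

## A Flowchart of the algorithm

Define the empirical loss
$$\mathcal L_h^{(t)}(g,g')=\sum_{i\le t}\big(g(z_h^i)-r_h^i-V_{g'}(s_{h+1}^i)\big)^2.$$

**Algorithm 1 (Relative optimism).** The inputs are $\mathcal F$ and $\beta$. For $t=1,\dots,T$:

1. If $t=1$ or $\mathcal F^{(t-1)}$ is empty, choose any $f^{(t)}\in\mathcal F$. Otherwise, with $t\in I_k$, choose $f^{(t)}\in\mathcal F^{(t-1)}$ that maximizes $\widehat G_k$ up to an additive error of $1$.
2. Run $\pi^{(t)}=\pi^{f^{(t)}}$ and record the trajectory.
3. Set
$$\mathcal F^{(t)}=\Big\{f\in\mathcal F:\ \mathcal L_h^{(t)}(f_h,f_{h+1})-\inf_{g\in\mathcal F_h}\mathcal L_h^{(t)}(g,f_{h+1})\le\beta\ \ \forall h\Big\}.$$

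GOLF differs only in step 1, where it maximizes $V_{f_1}(s_1)$.

## B Proofs for Sections 2 and 3

### B.1 A counterexample to (2)

Let $H=4$ and $k\ge2$. Step 1 leads to one of $k$ equiprobable contexts. At step 2 the agent either quits, earning nothing, or moves to a state $y$. At $y$ it pulls one of $k^2$ arms, which leads either to a winning state with reward $1$ or to the quit state. One unknown arm wins with probability $w>1/2$, and the others with probability $1/2$.

The function class is as follows:

- $\mathcal F_4=\{Q_4^\star\}$.
- $\mathcal F_3$ contains the $k^2$ candidates for $Q_3^\star$, which share the same state values.
- $\mathcal F_2$ contains $Q_2^\star$ and $k+1$ functions whose greedy policies are those that move at no more than one context.
- $\mathcal F_1=\mathcal T_1\mathcal F_2$.

The product class satisfies both assumptions and has log-size $\mathcal O(\log k)$.

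Let the reference policy always quit. Choose the radius so that $\mathcal M$ consists of the policies that move at no more than one context. Then $P_{\rm cov}=k+1$ and $\hat\mu_3(y,a)=1/(k(k+1))$.

For any policy, the ratio $\rho_h^\pi/\hat\mu_h$ is at most $k+1$ everywhere except at the one arm it pulls, where it is at most $k(k+1)$. Hence $P_{\rm out}^2\le k(k+1)$, and (2) would give regret $\widetilde{\mathcal O}(\sqrt{kT})$.

For $T\ge k^2$ and a suitable $w$, however, every algorithm has expected regret $\Omega(k\sqrt T)$ on some member of this $k^2$-armed bandit family (Auer et al., 2002). Taking $T=k^4$, $\delta=1/T$ and $k\to\infty$ gives a contradiction. ∎

### B.2 Proof of Proposition 1

Let $\eta=2p=\sqrt{\beta/T}\le1/(20\beta)$. There are two actions. Step 1 gives no reward and, whatever the action, leads to $x$ with probability $p$ and to $y$ otherwise. At $x$, actions 1 and 2 pay $1$ and $1/2$. At $y$, both pay $1/2$.

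Let $\mathcal F_1$ consist of all constants in $[0,1]$, and let $\mathcal F_2=\{Q_2^\star,g\}$, where
$$g(x,1)=0,\qquad g(x,2)=\tfrac12,\qquad g(y,\cdot)=\tfrac12+\eta.$$
Both assumptions hold. The greedy policy of $g$ differs from $\pi^\star$ only at $x$, which proves the first claim.

Let $\hat p_n$ be the frequency of $x$ in the first $n$ episodes. This is a nonnegative reverse martingale with mean $\eta/2$. By Doob's maximal inequality, $\hat p_n<\eta$ for all $n\le T$ with probability at least $1/2$. We work on this event. In particular, $x$ does not occur in the first $\lfloor1/\eta\rfloor\ge16\beta+1$ episodes.

As long as $(x,1)$ has not been played, $g$ has step-2 loss at most $T\eta^2=\beta$ and remains feasible.

After $n$ episodes, the largest constant that is feasible together with $f_2$ is $\min\{1,\widehat V(f_2)+\sqrt{\beta/n}\}$, where $\widehat V(f_2)$ is the empirical mean of $V_{f_2}(s_2)$. We have
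$$\widehat V(g)-\widehat V(Q_2^\star)=\eta(1-\hat p_n)-\hat p_n/2>0.$$
Also, $\widehat V(Q_2^\star)+\sqrt{\beta/n}<1$ for $n>16\beta$, so from then on $g$ is strictly preferred.

By induction, GOLF selects $g$ in every episode $t>16\beta+1$ and never plays $(x,1)$. Its regret is at least $(T-17\beta)\eta/4\ge\sqrt{\beta T}/8$. ∎

### B.3 Proof of Lemma 1

Let $\mathbb E_i$ denote expectation given the past and $\pi^{(i)}$.

**Confidence sets.** This step is the argument of Jin et al. (2021). Fix $h$, $g\in\mathcal F_h$ and $g'\in\mathcal F_{h+1}$. Let $X_i$ be the contribution of episode $i$ to $\mathcal L_h^{(t)}(g,g')-\mathcal L_h^{(t)}(\mathcal T_hg',g')$, and let $m_i=\langle\rho_h^{(i)},(g-\mathcal T_hg')^2\rangle$. Then
$$\mathbb E_iX_i=m_i,\qquad |X_i|\le4,\qquad \mathbb E_iX_i^2\le16m_i.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb E_ie^{-X_i/32}\le e^{-m_i/64}$.

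Apply Markov's inequality to the resulting supermartingale, with a union bound over $t$, $h$ and the two nets. Moving $g$ and $g'$ by $1/T$ changes each $X_i$ and $m_i$ by $\mathcal O(1/T)$. So with probability at least $1-\delta/2$, for all $t,h,g,g'$,
$$\mathcal L_h^{(t)}(g,g')-\mathcal L_h^{(t)}(\mathcal T_hg',g')\ge\tfrac12\sum_{i\le t}m_i-\beta.$$

Taking $g'=Q^\star_{h+1}$ shows that $Q^\star\in\mathcal F^{(t)}$ for all $t$. Now take $(g,g')=(f_h^{(t)},f_{h+1}^{(t)})$ at time $t-1$. By completeness the left side is at most $\beta$, so $\sum_{i<t}m_i\le4\beta$. Since $|\delta_h^{(t)}|\le1\le\beta$, (5) follows.

**Relative concentration.** Let $Y_i\in[0,1]$ be adapted, with conditional means $\mu_i$. For $\lambda=\pm1/16$ we have $\mathbb E_ie^{\lambda Y_i}\le e^{(\lambda+\lambda^2)\mu_i}$. On a fixed block, with probability at least $1-\delta'$,
$$\Big|\sum_i(Y_i-\mu_i)\Big|\le\tfrac1{16}\sum_i\mu_i+16\log(2/\delta').$$
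Use this for $Y_i=G_g(z_h^i)$, with a union bound over blocks, steps and nets. The map $g\mapsto G_g$ is 2-Lipschitz in the supremum norm, so the bound extends to all of $\mathcal F_h$ at a cost of $\mathcal O(1)$.

Put $\bar G_k(f)=n_k\sum_h\langle\bar\rho_h^k,G_{f_h}\rangle$ and sum over $h$. With probability at least $1-\delta/2$,
$$|\widehat G_k(f)-\bar G_k(f)|\le\tfrac1{16}\bar G_k(f)+H\beta\qquad\text{for all }k\text{ and }f.$$
Since $\bar G_k(Q^\star)=R_{k-1}$ and $Q^\star\in\mathcal F^{(t-1)}$, the selection rule gives
$$\tfrac{17}{16}\bar G_k(f^{(t)})+H\beta\ \ge\ \widehat G_k(Q^\star)-1\ \ge\ \tfrac{15}{16}R_{k-1}-H\beta-1.$$
Therefore
$$\bar G_k(f^{(t)})\ge\tfrac78R_{k-1}-3H\beta.\tag{9}$$
Average (3), with $f=f^{(t)}$, over $\pi=\pi^{(i)}$ for $i\in I_{k-1}$. Inserting (9) gives (6). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 1

We work on the event of Lemma 1. The remaining argument is deterministic, so it holds for all pairs at once. Write
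$$R={\rm Regret}(T),\qquad \mathsf a=P_{\rm in}+\frac\epsilon{4H},\qquad \mathsf b=P_{\rm rest},\qquad W=\mathsf aT+\mathsf bL(R+1).$$

**Step 1: distance to the optimal occupancy.** For $\pi\in\Pi$, let $\tau(\pi)=\max_h\|(\rho_h^\pi-\rho_h^\star)_+\|_1$ be the largest total variation distance over the steps. Mean rewards lie in $[0,1]$, so $\Delta(\pi)\le H\tau(\pi)$. Definition 1 then gives
$$\tau(\pi)\le P^\epsilon_{\rm ex}(\Delta(\pi))+\frac\epsilon{4H}+\frac{\tau(\pi)}4.$$
Consequently,
$$\frac{\Delta(\pi)}H\le\tau(\pi)\le\frac43\Big(P^\epsilon_{\rm ex}(\Delta(\pi))+\frac\epsilon{4H}\Big)\le\frac43\big(\mathsf a+\mathsf b\Delta(\pi)\big).\tag{10}$$
If $\mathsf a=\mathsf b=0$, then $R=0$. We assume from now on that $\mathsf a+\mathsf b>0$.

Let $U_k=\sum_{t\in I_k}\tau(\pi^{(t)})$, so that $U_k\le\frac43(\mathsf a2^k+\mathsf bR_k)$. There are at most $L$ blocks. Summing a geometric series and applying Cauchy–Schwarz gives
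$$\sum_k\sqrt{U_k}\lesssim\sqrt{\mathsf aT}+\sqrt{\mathsf bLR}\lesssim\sqrt W.\tag{11}$$

**Step 2: decomposition.** Fix $h$ and drop it from the notation. Let $u_j=2^{-j}$, and let $J\le L$ be the smallest $j\ge0$ such that $\mathsf bu_j\le\mathsf a$ or $u_j\le1/T$. Let $j(t)$ be the largest $j\le J$ with $\Delta_t\le u_j$.

For each $j\le J$, choose $e_j$ feasible in the definition of $P^\epsilon_{\rm ex}(u_j)$, with $\|e_j\|_1\le2(\mathsf a+\mathsf bu_j)$. Put $v_k=(\rho^\star-\bar\rho^k)_+$. By convexity and $|I_k|\le2n_k$,
$$|I_k|\,\|v_k\|_1\le2U_{k-1}.\tag{12}$$

For $t\in I_k$, the function $(\rho^{(t)}-\bar\rho^k)_+$ is at most $\rho^{(t)}$. It is also at most $(\rho^{(t)}-\rho^\star-e_{j(t)})_++e_{j(t)}+v_k$. Hence, pointwise,
$$|\rho^{(t)}-\bar\rho^k|\le(\rho^{(t)}-\rho^\star-e_{j(t)})_++\min\{\rho^{(t)},e_{j(t)}\}+\min\{\rho^{(t)},v_k\}+(\bar\rho^k-\rho^{(t)})_+.$$
Integrate against $|\delta^{(t)}|\le1$ and sum over $t\ge2$. Call the four resulting sums $S_1,\dots,S_4$.

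**Bound $S_1$.** Feasibility of $e_{j(t)}$ gives $S_1\le(R+T\epsilon)/(4H)$.

**Bound $S_2$.** Let $T_j$ be the number of episodes $t\ge2$ with $j(t)=j$, and let $R^{[j]}$ be their total regret. Apply Lemma 2 (Appendix E) to these episodes, with $w_t=\min\{\rho^{(t)},e_j\}$. Its hypothesis follows from (5), so
$$S_2\le\sum_{j\le J}\sqrt{10\beta L\,T_j\|e_j\|_1}.$$
For $j<J$ we have $\mathsf a<\mathsf bu_j$, and $u_j<2\Delta_t$ whenever $j(t)=j$. Thus $T_j\|e_j\|_1\le8\mathsf bR^{[j]}$. For $j=J$ we have $T_J\|e_J\|_1\le4\mathsf aT+2\mathsf b$. Cauchy–Schwarz over $j<J$ gives $S_2\lesssim\sqrt{\beta LW}$.

**Bound $S_3$.** Apply Lemma 2 within each block, with envelope $v_k$. By (5), (12) and (11),
$$S_3\le\sum_{k\ge1}\sqrt{20\beta LU_{k-1}}\lesssim\sqrt{\beta LW}.$$

**Bound $S_4$.** The function $(\bar\rho^k-\rho^{(t)})_+$ is at most $\bar\rho^k$. By the triangle inequality for total variation, its mass is at most $\tau(\pi^{(t)})+\|v_k\|_1$. Cauchy–Schwarz and (5) give
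$$\langle(\bar\rho^k-\rho^{(t)})_+,|\delta^{(t)}|\rangle\le\sqrt{\big(\tau(\pi^{(t)})+\|v_k\|_1\big)\,5\beta/n_k}.$$
Summing within each block, and using (12) and (11),
$$S_4\le\sum_{k\ge1}\sqrt{10\beta(U_k+2U_{k-1})}\lesssim\sqrt{\beta W}.$$

**Step 3: solving for $R$.** The last term of (6) sums to at most $R/4+6H\beta L$. Add the first episode and the bounds above for all $h$. For a universal $c_2$,
$$R\le1+\frac R2+\frac{T\epsilon}4+6H\beta L+c_2H\sqrt{\mathsf a\beta TL}+c_2HL\sqrt{\mathsf b\beta(R+1)}.$$
The last term is at most $(R+1)/4+c_2^2H^2\mathsf b\beta L^2$. Also, $H\sqrt{(\epsilon/H)\beta TL}\le T\epsilon+H\beta L$. Hence
$$R\lesssim H\sqrt{P_{\rm in}\beta TL}+H^2P_{\rm rest}\beta L^2+T\epsilon+H\beta L.$$

If $\mathsf b\ge1/(4H)$ or $P_{\rm in}T\ge\beta L$, the term $H\beta L$ is absorbed by the others. Otherwise (10) gives $\Delta(\pi)\le2H\mathsf a$ for all $\pi\in\Pi$, and then
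$$R\le2HP_{\rm in}T+T\epsilon/2\le2H\sqrt{P_{\rm in}\beta TL}+T\epsilon/2.$$
This proves the theorem in both cases. ∎

### C.2 Proofs of the corollaries

**Corollary 1.** If $\mathcal M=\Pi$, use (7). Otherwise fix $h$ and $C>C_p$. Choose $\mu$ with $\|\rho_h^\pi/\mu\|_{L^p(\mu)}\le C$ for all $\pi\notin\mathcal M$, and put $\lambda=C(4HC/\zeta)^{1/(p-1)}$. For such $\pi$ and finite $p$,
$$\|(\rho_h^\pi-\lambda\mu)_+\|_1\le\frac{C^p}{\lambda^{p-1}}=\frac{\zeta}{4H}\le\frac{\Delta(\pi)}{4H}.$$
For $p=\infty$, the left side is zero.

Let $e=\sup_{\pi\in\mathcal M}\rho_h^\pi-\rho_h^\star$. In Definition 1, $e$ is feasible for $u<\zeta$, and $e+\lambda\mu$ is feasible for all $u$. So $(P_{\rm cov}(\mathcal M)-1,\ \lambda/\zeta)$ is a partial/rest pair at tolerance zero. Apply Theorem 1 and let $C\downarrow C_p$. ∎

**Corollary 2.** Let $S$ be the supremum in (8). If $S=0$, then $\psi=0$ and there is no regret. If $S\ge T/2$, the claim is trivial.

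Otherwise put $\zeta=2S/T$. For $u\ge\zeta$ we have $Tu>S$, which forces $\psi(u)\le Su/(H^2\beta)$. By monotonicity of $\psi$, the numbers $P_{\rm rest}=S/(H^2\beta)$ and $P_{\rm in}=\zeta P_{\rm rest}$ form a partial/rest pair. Theorem 1 gives regret $\lesssim S\sqrt L+SL^2$.

For $\psi(u)=Bu^\kappa$, equate the two terms in the minimum. ∎

### C.3 Proof of Theorem 2

**Parameters.** Let $c_0$ be a small universal constant, and put
$$H'=H-1,\qquad p=\frac D{K-1},\qquad m=\Big\lfloor\frac{\log N}{\log K}\Big\rfloor,\qquad M=mH',$$
$$\varrho=\frac{c_0}{\log K},\qquad \eta=\frac u{\varrho\,pH'}.$$
Then $\frac14\min\{1,HD\}\le pH'<1$. If $c'\le c_0/16$, the restriction on $u$ gives $\eta\le1/4$.

**The MDPs.** The state space is layered, there are $K$ actions, and transitions do not depend on the action. Each of the steps $2,\dots,H$ has $m$ contexts.

An episode starts in a waiting state. From the waiting state at step $h<H$, it moves to a uniformly random context with probability $p/(1-(h-1)p)$, and otherwise keeps waiting. A context leads to an absorbing state. Each context therefore occurs with probability $q=p/m$, and at most one occurs per episode.

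For $\sigma\in[K]^M$, action $a$ at context $x$ gives a Bernoulli reward with mean $\frac12+\eta\mathbb 1\{a=\sigma_x\}$. All other rewards are zero. Let $Q^\sigma$ be the optimal action-value function of this MDP.

**The class.** Let $\mathcal C\subseteq[K]^M$ be a maximal set with pairwise Hamming distances greater than $\varrho M$. A ball of radius $\varrho M$ has at most $(eK/\varrho)^{\varrho M}$ points, which is at most $e^{M/20}$ when $c_0$ is small. By the Gilbert–Varshamov argument,
$$|\mathcal C|\ge K^Me^{-M/20}.\tag{13}$$
Set $\mathcal F=\{Q^\sigma:\sigma\in\mathcal C\}$, and let $\mathcal F_h$ be its projections. Then $|\mathcal F_h|\le K^m\le N$.

The optimal state values do not depend on $\sigma$. So in the MDP indexed by $\sigma\in\mathcal C$, we have $\mathcal T_hQ_{h+1}^{\sigma'}=Q_h^\sigma$ for all $\sigma'$, and both assumptions hold. Every other codeword gives a policy with gap greater than $\eta q\varrho M=u$. Finally, $C_{\rm cov}\le1+(K-1)p=1+D$. This proves the coverage claim.

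**One context.** Let $n=\lfloor K/(32\eta^2)\rfloor\ge1$. Consider one context in isolation, with $\sigma_x$ uniform. Let $Y_x$ be the fraction of wrong actions among its first $n$ visits.

As in Auer et al. (2002), compare with the model in which all means are $1/2$. Since ${\rm kl}(\frac12,\frac12+\eta)\le4\eta^2$, the chain rule, Pinsker's inequality and Jensen's inequality give
$$\mathbb E[1-Y_x]\le\frac1K+\sqrt{2\eta^2n/K}\le\frac34.$$
We have $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$. Thus every strategy satisfies $\mathbb Ee^{-Y_x}\le e^{-0.15}$.

**All contexts.** Continue the given algorithm indefinitely, and first draw $\sigma$ uniformly from $[K]^M$. For a finite history $\omega$ of actions and rewards at one context, let $\Phi(\omega)$ be the largest posterior expectation of $e^{-Y_x}$ over all continuation strategies. We have just shown that $\Phi(\emptyset)\le e^{-0.15}$.

The posterior of $\sigma$ is a product, and each factor depends only on the history $\omega_x$ at its own context. A visit changes one factor of $\prod_x\Phi(\omega_x)$. By the definition of $\Phi$, that factor cannot increase in conditional expectation. The product is therefore a bounded supermartingale.

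Stop it at the almost surely finite time when every context has had $n$ visits. At that time it equals the posterior expectation of $e^{-\sum_xY_x}$. Hence
$$\mathbb E\,e^{-\sum_xY_x}\le e^{-0.15M}.$$
By (13), drawing $\sigma$ uniformly from $\mathcal C$ increases this expectation by a factor of at most $e^{M/20}$. Jensen's inequality then gives $\mathbb E_{\mathcal C}\sum_xY_x\ge M/10$.

**Regret.** Let $T_0=\lceil32n/q\rceil$. By Chernoff's bound, a given context has fewer than $n$ visits in $T_0$ episodes with probability at most $e^{-4}<0.02$. Each wrong action costs $\eta$. So the Bayes regret after $T_0$ episodes is at least $R^\circ=0.08\,\eta nM$, and
$$R^\circ\gtrsim\frac{KM}\eta\gtrsim\frac{H^2D\log N}{u\log^2K},\qquad \frac{R^\circ}{T_0}\gtrsim\eta pH'\ge u.$$
This settles the case $T\ge T_0$.

For $T<T_0$, restart the algorithm $\lceil T_0/T\rceil\le2T_0/T$ times. The combined procedure has Bayes regret at least $R^\circ$. Each run therefore has Bayes regret at least $TR^\circ/(2T_0)\gtrsim Tu$. ∎

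## D Proofs for Section 5

**Proof of Theorem 3.** Fix $u\in(0,1]$. Put $\kappa=\alpha/(1+\alpha)$ and $r=2(u/\gamma)^\kappa$.

For $\pi\in\Pi(u)$, let $h_\pi$ be the first step at which $s_h\in{\rm Dis}_h(\pi)$. The pair $(h_\pi,s_{h_\pi})$ has the same law under $\pi$ and $\pi^\star$. For $0<v<\gamma$,
$$u\ge\mathbb E_\pi\sum_hG_{Q_h^\star}(z_h)\ge\mathbb E_{\pi^\star}\big[{\rm gap}_{h_\pi}(s_{h_\pi});\,h_\pi\le H\big]\ge v\Big({\Pr}^{\pi^\star}(h_\pi\le H)-(v/\gamma)^\alpha\Big).$$
If $u<\gamma$, choose $v=\gamma(u/\gamma)^{1/(1+\alpha)}$, or let $v\uparrow\gamma$ when $\alpha=\infty$. This gives
$$\nu_h({\rm Dis}_h(\pi))\le{\Pr}^{\pi^\star}(h_\pi\le H)\le r.$$
If $u\ge\gamma$, the same bound is trivial. By (b), the set $\mathcal D_h=\bigcup_{\pi\in\Pi(u)}{\rm Dis}_h(\pi)$ has $\nu_h(\mathcal D_h)\le\theta r$.

All policies in $\Pi(u)$ agree with $\pi^\star$ until the trajectory first enters some $\mathcal D_h$. Decomposing according to that entrance, for all $\pi\in\Pi(u)$,
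$$\rho_{h'}^\pi(z)\le\rho_{h'}^\star(z)+\sum_{h\le h'}\sum_{s\in\mathcal D_h}\nu_h(s)\sup_{\pi'\in\Pi}{\Pr}^{\pi'}(z_{h'}=z\mid s_h=s).$$
The second term does not depend on $\pi$, and by (a) its mass is at most $H\theta rC_{\rm st}$. Thus
$$P_{\rm ex}(u)\le2H\theta C_{\rm st}(u/\gamma)^\kappa.$$
This extends to $u=0$ by monotonicity, and Corollary 2 completes the proof. ∎

**Condition (a) for transitions of rank $d$.** For $h'=h$, the sum is at most $|\mathcal A|$. For $h'>h$, the conditional laws of $s_{h'}$ form a bounded subset of a space of dimension at most $d$.

The closure of this set has a barycentric spanner (Awerbuch and Kleinberg, 2008). That is, at most $d$ of its elements express all the others with coefficients in $[-1,1]$. Their sum dominates every such law and has mass at most $d$. Summing over actions gives $C_{\rm st}\le d|\mathcal A|$. ∎

## E Auxiliary lemma

The following is a version of the per-state-action potential argument of Xie et al. (2023) for envelopes of arbitrary mass.

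**Lemma 2.** Let $0\le w_t\le e$ pointwise for $t=1,\dots,m$. Suppose functions $g_t$ satisfy $\sum_{i\le t}\langle w_i,g_t^2\rangle\le\Lambda$ for all $t$. Then
$$\sum_{t\le m}\langle w_t,|g_t|\rangle\le\sqrt{2\Lambda\|e\|_1\,m\log(1+m)}.$$

*Proof.* Let $\tilde w_t=\sum_{i\le t}w_i$, with the convention $0/0=0$. By Cauchy–Schwarz, the left side is at most
$$\Big(\Lambda m\sum_z\sum_t\frac{w_t(z)^2}{\tilde w_t(z)}\Big)^{1/2}.$$
Fix $z$ with $e(z)>0$. Put $x_t=w_t(z)/e(z)\in[0,1]$ and $X_t=\sum_{i\le t}x_i$. Since $x_t(1+X_t)\le2X_t$,
$$\frac{x_t^2}{X_t}\le\frac{2x_t}{1+X_t}\le2\log\frac{1+X_t}{1+X_{t-1}}.$$
Telescoping gives $\sum_tw_t(z)^2/\tilde w_t(z)\le2e(z)\log(1+m)$. Summing over $z$ proves the lemma. ∎
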